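\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mvol}{\mathrm{mvol}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cH}{\mathcal{H}}

\title{The Price of Coarsening and Its Applications to\\ Linear-Time Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilevel partitioner contracts its input to a small doubly-weighted graph and partitions that graph instead. Xu, Fang and Li showed that the problem left on the small graph is a weighted cut problem. Its optimum, however, may be far above the optimum of the input. In this paper we determine how much has to be lost. Every doubly-weighted graph on $n$ vertices has a randomized local coarsening that shrinks it by a factor $K$ and raises the optimal $k$-way weighted cut by an expected factor $O(\log K)$, simultaneously for all $k\le n/K^{O(1)}$. This factor is independent of $n$, $k$, the degrees and the weights, and we prove that no local coarsening does better. A multilevel version runs in expected linear time and loses a factor $K^{o(1)}$. It follows that any nearly-linear-time approximation algorithm for weighted cut or balanced minimum cut can be made linear-time at the cost of a factor $(\log n)^{o(1)}$. In particular, two-way normalized cut has a $(\log n)^{1+o(1)}$-approximation in expected time $O(|E|)$.
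\end{abstract}

\section{Introduction}
Most practical graph partitioners begin by making the graph smaller. They merge nearby vertices into supernodes, partition the coarsened graph, and carry the result back. The coarsened graph has weights on both its edges and its vertices. Xu, Fang and Li \cite{xfl} showed that minimizing the normalized cut over partitions that respect the supernodes, the \emph{initial clustering problem}, is exactly the \emph{weighted cut problem} on this doubly-weighted graph. Their aim was to put a quality guarantee under the multilevel scheme.

Such a guarantee also needs a good partition to survive the coarsening, and this can fail in a single step. Join two unit-weight cliques on $n/2$ vertices by a perfect matching whose edges have weight $2$. The optimal normalized cut is $O(1/n)$. Heavy-edge matching contracts the perfect matching and leaves a clique, in which every bipartition has weighted cut $\Omega(1)$. Halving the graph has cost a factor $\Omega(n)$.

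One could avoid all loss by solving the problem before contracting. The real question is therefore what a \emph{local} or \emph{fast} coarsening must lose. The general guarantees we know of lose at least a factor $\log n$, however mild the reduction, and they take superlinear time. We prove the following.
\begin{enumerate}
\item \textbf{The price of coarsening is $\Theta(\log K)$.} A local coarsening to $n/K$ supernodes raises the optimal $k$-way weighted cut by an expected factor $O(\log K)$ on every doubly-weighted graph (Theorem~\ref{thm:main}). Every local coarsening loses $\Omega(\log K)$, already for $k=2$ on unweighted graphs of bounded degree (Theorem~\ref{thm:lower}).
\item \textbf{Linear time costs little more.} A multilevel coarsening runs in expected time $O(|E|)$, with a constant independent of $K$, and loses $2^{O((\log\log K)^2)}$. Both upper bounds also hold for balanced minimum cut with any fixed slack in the balance (Theorem~\ref{thm:bal}).
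\item \textbf{Linear-time partitioning.} For polynomially bounded weights we obtain, in expected time $O(|E|)$, the ratio $(\log n)^{1+o(1)}$ for two-way weighted cut and for bicriteria balanced cut, and the ratio $(\log n)^{2+o(1)}$ for $k$-way weighted cut (Corollary~\ref{cor:alg}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:hier} constructs random hierarchies from the edge weights alone. Section~\ref{sec:app} brings in the vertex weights and gives the two applications. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
\subsection{Multilevel Graph Partitioning}
The survey \cite{survey} describes the multilevel scheme and the distance between its practice and its theory. Karypis and Kumar \cite{kk} analyzed matching-based coarsening on meshes under modeling assumptions. Dhillon, Guan and Kulis \cite{dgk} and Xu, Fang and Li \cite{xfl} adapted the scheme to normalized and weighted cuts. Loukas \cite{loukas} bounds the conductance of a coarsened graph through a spectral error that depends on the instance. Gottesb\"uren et al.\ \cite{gmrss} give a multilevel partitioner with a proof of linear running time, and evaluate its quality experimentally. Expander hierarchies \cite{grst} contract bottom-up with quality $n^{o(1)}$ in almost-linear time, and have been used for normalized cuts \cite{hhmrv}.

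\subsection{Approximation of Weighted and Balanced Cuts}
Sparsest cut has an $O(\sqrt{\log n})$-approximation in polynomial time \cite{arv} and an $O(\log n)$-approximation in time $|E|\log^{O(1)}n$ \cite{osvv,peng}. Edge sparsification \cite{fhhp} makes the latter time linear when the average degree exceeds a large power of $\log n$. It does not help on sparse graphs.

R\"acke \cite{racke} approximates all cuts by a random tree with expected distortion $O(\log n)$. The work closest to ours is that of M\k{a}dry \cite{madry}. In time $\tilde O(t|E|)$ he replaces a graph by a random forest attached to a core of $\tilde O(|E|/t)$ vertices, with distortion $(\log n)^{1+o(1)}$. Our hierarchies are objects of the same kind. We remove the dependence on $n$ from the distortion, from the reduction factor and from the time per edge.

Several tools are borrowed. The exchange of lengths for congestion is R\"acke's (see also \cite{af}), and moving overloaded edges into the core is M\k{a}dry's idea. Lemma~\ref{lem:metric} truncates the random decompositions of \cite{ckr,frt}. A similar truncation, combined with a hitting set, is used for metric embeddings by Charikar, Makarychev and Makarychev \cite{cmm}. Lemma~\ref{lem:tree} is a form of Vaidya's spanning tree construction (see \cite{support}). On its own it would give linear-time algorithms that lose a large power of $\log n$. Lemma~\ref{lem:sample} is a local version of Karger's cut-counting argument \cite{karger}.

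\section{Cut-Preserving Hierarchies}\label{sec:hier}
\subsection{Definitions and Lemmas}
Let $G=(V,M,W)$ be a connected simple graph with $n$ vertices, edge set $E$, vertex weights $m_v>0$ and edge weights $W_e>0$. For $S\subseteq V$, let $c(S)$ be the total weight of the edges leaving $S$, and put
\[
\mvol(S)=\sum_{v\in S}m_v,\qquad \phi(S)=\frac{c(S)}{\mvol(S)}.
\]
Arithmetic, rounding to a power of two and drawing a uniform random number have unit cost. Throughout, $b$ is a sufficiently large absolute constant.

\begin{definition}[Weighted cut and coarsening]
The value $\opt_k(G)$ is the minimum of $\sum_i\phi(S_i)$ over partitions of $V$ into $k$ nonempty sets. A coarsening is a partition $\pi$ of $V$ into supernodes. The graph $G/\pi$ is obtained by merging each supernode, adding vertex weights and parallel edge weights, and dropping loops.
\end{definition}

When $m_v$ is the weighted degree of $v$, $\opt_k(G)$ is the optimal normalized cut and $\opt_k(G/\pi)$ is the optimum of the initial clustering problem. As in \cite{xfl}, supernodes need not induce connected subgraphs.

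\begin{definition}[Local coarsening]\label{def:local}
Give the vertices independent uniform random labels, and allow shared random bits. An $r$-local rule outputs a partition $\pi_0$ in which the supernode of each vertex $v$ lies within $r$ hops of $v$ and is determined by that weighted, labeled neighborhood and the shared bits. A local $K$-fold coarsening applies such a rule, with $r$ independent of $n$ and $\E|\pi_0|\le n/K$ for large $n$. It may then use unlimited global computation to regroup at most $n/K$ vertices, leaving the partition induced on the other vertices unchanged.
\end{definition}

The last step lets an algorithm protect a few very sparse small sets.

\begin{definition}[Hierarchy]
A hierarchy $\cH$ is a rooted forest with leaf set $V$. Each node $x$ has a cluster $C_x$, the set of leaves below it, and a center $z_x\in V$, where $z_v=v$ for a leaf $v$. The trees define a coarsening $\pi(\cH)$. A set $S$ separates a non-root node $x$, with parent $x^+$, if it contains exactly one of $z_x,z_{x^+}$. Put
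\[
R(S)=\sum_{x\text{ separated by }S}c(C_x).
\]
A random hierarchy has distortion $\alpha$ if $\E R(S)\le\alpha\,c(S)$ for every $S$. The rounding $\hat S$ of $S$ is the union of the supernodes whose root has its center in $S$.
\end{definition}

Replacing a node that has only one child by that child keeps $\pi(\cH)$ and does not increase $R$. We do this at the end of every construction. The output then has fewer than $2n$ nodes, and $c(C_x)>0$ for every non-root node. All values $c(C_x)$ can be computed in linear time using lowest common ancestors \cite{ht}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] (Rounding.) Every vertex of $S\triangle\hat S$ lies in the cluster of a node separated by $S$, and $c(\hat S)\le c(S)+R(S)$.
\item[(b)] (Promotion.) Let $P$ be a set of non-root nodes that contains the non-root ancestors of its members. Make every node of $P$ a root, and discard roots left without vertices. This adds at most $|P|$ trees and does not increase $R$. Each original cluster $C_x$ with $x\in P$ becomes a union of supernodes.
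\item[(c)] (Stacking.) Let $\cH$ have distortion $\alpha$, and given $\cH$ let $\cH'$ be a hierarchy of $G/\pi(\cH)$ with distortion $\alpha'$. Together they form a hierarchy of $G$ with distortion $(1+\alpha)(1+\alpha')-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The centers on the way from a leaf $v$ to its root start at $v$ and end at the root's center. This gives the first claim. An edge cut by $\hat S$ but not by $S$ joins two trees and has an endpoint in $S\triangle\hat S$. Hence it leaves a separated cluster.

(b) Every remaining non-root node keeps its cluster and its parent. An original cluster $C_x$ with $x\in P$ is the union of the new trees rooted at or below $x$.

(c) Identify the leaves of $\cH'$ with the roots of $\cH$, and replace each center of $\cH'$ by the center of the corresponding root. Then $R(S)=R_{\cH}(S)+R_{\cH'}(\hat S)$, and (a) finishes the proof.
\end{proof}

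The next lemma removes all dependence on the degrees.

\begin{lemma}\label{lem:sketch}
For an integer $\ell\ge1$, one can sample in time $O(|E|)$ a graph $G^*$ on $V$ with at most $4\ell n$ edges whose cut function $c^*$ satisfies $\E c^*(S)\le2c(S)$ for all $S$, and always satisfies $c(C)\le3c^*(C)$ for all $|C|\le\ell$.
\end{lemma}
\begin{proof}
Each vertex $v$ chooses its $2\ell$ heaviest edges with their own weights, or all its edges if it has fewer. Let $\omega$ be the least chosen weight and $w$ the total weight of its other edges.

If $w>2\ell\omega$, lay the other edges in random order as consecutive half-open intervals on $[0,w)$. Also choose those hit by a uniformly shifted grid of spacing $w/2\ell$, and give each the weight $w/2\ell$. The intervals are shorter than the spacing, so exactly $2\ell$ edges are hit, and edge $e$ receives expected weight $W_e$.

Let $W^*_e$ be the sum of the weights that $e$ receives from its endpoints. Then $\E W^*_e\le2W_e$. Let $v\in C$ with $|C|\le\ell$. Among any $2\ell$ edges at $v$, at least $\ell$ leave $C$. So the edges chosen by $v$ that leave $C$ receive total weight at least $w/2$ from $v$, whether or not $v$ sampled. The true weight leaving $C$ at $v$ is therefore at most three times this total. Sum over $v\in C$.
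\end{proof}

\subsection{Local Method}
We first control a weighted average of the edge loads, and then every load.

\begin{lemma}\label{lem:metric}
Let $\ell\ge2$, and let every component of $G^*$ have more than $\ell$ vertices. Give the edges positive lengths, with shortest-path distance $d$. There is a random hierarchy, with a path $P_x$ in $G^*$ from $z_x$ to $z_{x^+}$ for each non-root node $x$, such that:
\begin{enumerate}
\item[(a)] every non-root cluster has fewer than $\ell$ vertices, and the expected number of trees is at most $n(1+\ln\ell)/\ell$;
\item[(b)] $\E\sum_xc^*(C_x)\,\mathrm{length}(P_x)\le A\sum_{uv}W^*_{uv}\,d(u,v)$, where $A=A(\ell)=O(\log\ell)$;
\item[(c)] for every outcome and every $X\subseteq V$, the hierarchy can be repaired, adding at most $2\ell|X|$ trees, so that no path uses an edge with both ends in $X$. Each remaining non-root node keeps its cluster and an initial segment of its path.
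\end{enumerate}
\end{lemma}
\begin{proof}
Let $N(v)$ consist of the $\ell$ vertices nearest to $v$, including $v$, and let $\rho(v)$ be their largest distance from $v$. The function $\rho$ is $1$-Lipschitz. For $r<\rho(v)$, the closed ball $B(v,r)$ is a proper subset of $N(v)$.

Give the vertices independent uniform ranks in $[0,1]$. Choose $\theta\in[0,1)$ uniformly and put $r_i=2^{i+\theta}$ for $i\in\mathbb Z$. Let $t(v)$ be the largest $i$ with $6r_i<\rho(v)$. For $i\le t(v)$, let $z_i(v)$ be the vertex of least rank in $B(v,r_i)$.

A node of level $i$ is a class of vertices with the same value $t=t(v)\ge i$ and the same sequence $z_t(v),\dots,z_i(v)$. Its center is $z_i(v)$. We stop at a level below all $t(v)$ at which all balls are singletons, and these nodes are the leaves. If $i<t$, the parent is the class of level $i+1$ containing the node. If $i=t$, call the node a \emph{block}. Attach a block with center $z$ to a root whose center is the vertex of least rank in $N(z)$, using one root for each such center.

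Let $P_x$ be a shortest path. For a node of level $i$ that is not a block, its length is at most $3r_i$. For a block containing $v$, it is at most $\rho(z)\le\rho(v)+r_i\le13r_i$.

(a) The block of $v$ lies in $B(v,2r_{t(v)})$, which has fewer than $\ell$ vertices. In expectation, $n\ln\ell/\ell$ vertices have rank at most $\ln\ell/\ell$, and at most $n/\ell$ of the sets $N(z)$ contain no such vertex. This bounds the number of roots.

(b) Fix an edge $uv$ and put $D=d(u,v)$. Call a radius $r$ \emph{bad} in either of two cases:
\begin{itemize}
\item exactly one of $6r<\rho(u)$ and $6r<\rho(v)$ holds;
\item both hold, and $B(u,r)$ and $B(v,r)$ have different vertices of least rank.
\end{itemize}
If a node of level $i$ contains exactly one of $u,v$, then $r_j$ is bad for some $j\ge i$. There are at most two such nodes per level, so their paths have total length at most $52\sum_{r_j\text{ bad}}r_j$. Averaging over $\theta$ gives
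\[
\E\sum_{r_j\text{ bad}}r_j=\frac1{\ln2}\int_0^\infty\Pr[r\text{ is bad}]\,dr.
\]
The first case and the range $r<D$ contribute at most $2D$ to the integral. Let $D\le r<\rho(u)/6$. The two balls have the same vertex of least rank whenever the vertex of least rank in $B(u,r+D)$ lies in $B(u,r-D)$. So the second case has probability at most
\[
1-\frac{|B(u,r-D)|}{|B(u,r+D)|}\le\ln|B(u,r+D)|-\ln|B(u,r-D)|.
\]
All these balls have fewer than $\ell$ vertices, so the integral of the right side telescopes to at most $2D\ln\ell$. Multiply by $W^*_{uv}$ and sum over the edges.

(c) Suppose that $y\in X$ lies on $P_x$, where $x$ has level $i$ and is strictly below a block $Q$ of level $t$. For $v\in C_x$ we have $d(v,y)\le4r_i\le2r_t$. Hence $Q\subseteq B(y,4r_t)$ and $\rho(y)>4r_t$, so $Q\subseteq N(y)$. Dissolve every such block into singleton trees. This creates at most $\ell|X|$ trees.

If the path of a remaining block meets $X$, stop it at its first vertex $y\in X$ and attach the block to a root with center $y$. This creates at most $|X|$ more trees.
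\end{proof}

\begin{proposition}\label{prop:local}
There is an absolute constant $a\ge1$ with the following property. Let $K\ge2$, $\ell=\lceil40K^2\rceil$ and $n>\ell$. In time $O(|E|+nK^a)$ one can sample a hierarchy of height at most $\ell$ and distortion $O(\log K)$, with at most $n/K$ trees in expectation. Its partition is given by a $K^{O(1)}$-local rule.
\end{proposition}
\begin{proof}
Sample $G^*$ by Lemma~\ref{lem:sketch}, and let $E^*$ be its edge set. A component $C$ with $|C|\le\ell$ would have $c(C)=0$, which is impossible. So Lemma~\ref{lem:metric} applies. Put
\[
q=\lceil3\log_2\ell\rceil,\qquad \Lambda=8^qA,\qquad T=q\,8^q.
\]
Start with $y_e=1$ for all $e\in E^*$ and run $T$ rounds. In each round, sample a hierarchy from Lemma~\ref{lem:metric} with lengths $y_e/W^*_e$, and then set
\[
\lambda_e=\frac1{W^*_e}\sum_{x:\,e\in P_x}c^*(C_x),\qquad
y_e\leftarrow y_e\bigl(1+\min\{\lambda_e/\Lambda,1\}\bigr).
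\]
Conditionally on the past, part (b) of that lemma gives $\E\sum_ey_e\lambda_e\le A\sum_ey_e$ for the values $y_e$ before the update. Thus at all times
\[
\E\sum_ey_e\le|E^*|(1+8^{-q})^T\le|E^*|\exp(q).
\]

Choose one round uniformly at random. Call an edge \emph{forbidden} if $\lambda_e>\Lambda$ in that round, or if the average of $\min\{\lambda_e,\Lambda\}$ over all rounds exceeds $3A$. Since $y_e\ge1$, the expected number of edges of the first kind is at most
\[
A|E^*|\exp(q)/\Lambda\le|E^*|2^{-q}.
\]
Since $1+s\ge2^s$ on $[0,1]$, an edge of the second kind ends with $y_e\ge2^{3AT/\Lambda}=8^q$. So the same bound holds for that kind. The set $X$ of endpoints of forbidden edges therefore has $\E|X|\le4|E^*|/\ell^3\le16n/\ell^2$.

Output the hierarchy of the chosen round, repaired for $X$. Its expected number of trees is at most $n(33+\ln\ell)/\ell\le n/K$. Its non-root clusters have fewer than $\ell$ vertices, so its height is at most $\ell$ once nodes with one child are removed.

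After the repair, forbidden edges have load zero and no load has increased. Conditionally on $G^*$ and all $T$ rounds, every edge therefore has expected load at most $3A$. If $S$ separates $x$, then $P_x$ contains an edge leaving $S$. Lemma~\ref{lem:sketch} now gives
\[
\E R(S)\le3\,\E\sum_{x\text{ separated by }S}c^*(C_x)\le9A\,\E c^*(S)\le18A\,c(S).
\]

It remains to check time and locality. To find $N(v)$, Dijkstra's algorithm needs only the $\ell$ shortest edges at each vertex it visits. These lists are selected in time $O(|E^*|)$ per round. The path $P_x$ lies in $N(z_x)$. For a block this holds by construction, and for another node of level $i$ it holds because $\rho(z_x)>3r_i$. Each sequence $(z_i(v))_i$ changes fewer than $\ell$ times, and we store only the changes. The clusters containing $v$ are found by comparing the sequences within $N(v)$. Their cuts follow from the weighted degrees and the edges chosen by their members.

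A round, and likewise the repair, thus takes time $n\ell^{O(1)}$ and uses information from $O(\ell)$ hops away. There are $\ell^{O(1)}$ rounds, and each supernode has diameter $O(\ell)$ in hops. Ties are broken by the labels. Only the shifts $\theta$ and the chosen round are shared.
\end{proof}

\subsection{Linear-Time Multilevel Method}
As the graph shrinks, we can afford to apply Proposition~\ref{prop:local} with larger and larger parameters. The obstacle is that contraction need not reduce the number of edges, so every level could cost $\Theta(|E|)$. The next two lemmas let us run all levels on a much sparser graph. Write $\deg(C)$ for the number of edge endpoints in $C$, ignoring weights.

\begin{lemma}\label{lem:tree}
For $B\ge1$, one can find in expected time $O(|E|)$ a hierarchy with $O(1+|E|/B)$ trees and height at most $B+1$ such that $R(S)\le B\,c(S)$ for all $S$.
\end{lemma}
\begin{proof}
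Find a maximum spanning tree $F$ in expected linear time \cite{kkt} and root it. Going upward, mark a vertex when its remaining subtree has $\deg>B$, and set that subtree aside. Mark the root, and close the marked set under lowest common ancestors. There are $O(1+|E|/B)$ marks. Each component of unmarked vertices in $F$ has $\deg\le B$ and at most two marked neighbors in $F$.

Delete a lightest edge from every path of $F$ that has marked ends and no marked interior vertex. Each resulting tree contains one mark, and we root it there. Let $v$ be unmarked, with parent edge $f$ and subtree $D_v$. Then $\deg(D_v)\le B$. An edge of $F$ that leaves $D_v$ is either $f$ or the edge deleted from a path through $f$, so it weighs at most $W_f$. As $F$ is maximum, every edge leaving $D_v$ weighs at most $W_f$. Hence $c(D_v)\le BW_f$.

For each vertex $v$ create a node with center $v$. Its children are the leaf $v$ and the nodes of the children of $v$. A set $S$ separates this node only if it cuts the parent edge of $v$, and it separates no leaf. The bound follows.
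\end{proof}

\begin{lemma}\label{lem:sample}
Let $0<p\le1$ and $s\ge2$. Sample each edge independently with probability $p$. Let $G'$ consist of the sampled edges and a maximum spanning tree, with their original weights, and let $c'$ be its cut function. There is a random set $Z\subseteq V$ with $\E|Z|\le|E|/s$ such that
\[
c(C)\le240\,p^{-1}(\ln s)\,c'(C)\qquad\text{whenever }\deg(C)\le s\text{ and }C\cap Z=\emptyset.
\]
\end{lemma}
\begin{proof}
Let $E_j$ contain the edges with weight in $[2^j,2^{j+1})$, and $F_j$ the tree edges with weight at least $2^j$. The ends of an edge of $E_j$ are connected in $F_j$. Among the edges leaving $C$, let $e_j$ count those in $E_j$, let $u_j$ count the sampled ones in $E_j$, and let $t_j$ count those in $F_j$.

Put $\gamma=40p^{-1}\ln s$, and call $C$ \emph{$j$-bad} if $e_j>\gamma(t_j+u_j)$. A set that is bad for no $j$ satisfies
\[
c(C)\le\gamma\sum_j2^{j+1}(t_j+u_j)\le6\gamma\,c'(C).
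\]
The three counts are additive over the components of $C$ in the graph $E_j\cup F_j$. So a $j$-bad set contains a $j$-bad set that is connected in this graph. That set contains an endpoint of $E_j$ and has $t_j\ge1$. Put $v$ in $Z$ if, for some $j$, it is an endpoint of $E_j$ and lies in a connected $j$-bad set with $\deg\le s$. It remains to bound $\E|Z|$.

Fix $j$, $v$ and $t\ge1$. We claim that at most $s^{2t}$ connected sets $C\ni v$ have $\deg(C)\le s$ and $t_j=t$. Explore $C$ from $v$ along $F_j$ in a fixed order. At most $s$ edges are examined, and exactly $t$ of them leave $C$. Their positions can be specified in at most $s^t$ ways. When the exploration gets stuck, name an edge of $E_j$ leading to a new vertex of $C$, with at most $s$ choices. The set $C$ is a proper subset of one tree of $F_j$, so each of its $F_j$-components has an edge of $F_j$ leaving $C$. Hence there are fewer than $t$ jumps, and at most $s^t$ sequences of jumps. This proves the claim.

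Such a set is $j$-bad only if $e_j>\gamma t$ and $u_j<pe_j/2$. By the Chernoff bound, this has probability at most $\exp(-p\gamma t/8)=s^{-5t}$. There are at most $2|E|$ relevant pairs $(j,v)$, so $\E|Z|\le2|E|\sum_{t\ge1}s^{-3t}\le|E|/s$.
\end{proof}

\begin{proposition}\label{prop:linear}
Let $K\ge4$ and $n\ge41K^4$. In expected time $O(|E|)$ one can sample a hierarchy of height $K^{O(1)}$ and distortion $2^{O((\log\log K)^2)}$, with at most $n/K$ trees in expectation.
\end{proposition}
\begin{proof}
If $K$ is bounded by a constant or $|E|\ge nK^a$, use Proposition~\ref{prop:local}. Otherwise it suffices to reach $O(n/K^2)$ trees in expectation.

\emph{Thinning.} Apply Lemma~\ref{lem:tree} with $B=\lceil\log_2K\rceil$ and contract. Call the result $G_1$, with cut function $c_1$. Apply Lemma~\ref{lem:sample} to $G_1$ with $p=1/B$. The resulting connected subgraph $G'$ has $O(1+|E|/B)$ edges in expectation.

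\emph{The levels.} Put $\kappa=1+1/(2a)$ and $K_i=2^{\kappa^i}$. Starting from $G'$, apply Proposition~\ref{prop:local} with parameter $K_i$ and contract, for $i=0,1,\dots$. Stop when $K_i\ge K$ or at most $n/K^2$ vertices remain. Until then the graph is large enough for the proposition.

There are $O(\log\log K)$ levels, so their work on edges totals $O(|E|)$ in expectation. Counting zero after an early stop, the expected number of vertices entering level $i$ is at most
\[
n\prod_{j<i}K_j^{-1}=n\,(2/K_i)^{2a}.
\]
So the remaining expected work is $O(n\sum_iK_i^{-a})=O(n)$, and the expected final number of vertices is $O(n/K^2)$. Stacking the levels gives a hierarchy of $G'$. Its height is at most a fixed $h=O(K^3)$, and its distortion in $G'$ is
\[
\alpha'\le\prod_iO(\log K_i)=2^{O((\log\log K)^2)}.
\]

\emph{Returning to $G_1$.} Put $s=hK^{a+2}$ and $\Gamma=240B\ln s$. Promote every non-root node with $c_1(C_x)>\Gamma c'(C_x)$, together with its non-root ancestors. This takes linear time. The lowest violating nodes have disjoint clusters, and each of these has $\deg>s$ or meets $Z$. So at most $3h|E|/s\le3n/K^2$ nodes are promoted in expectation.

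Every remaining non-root node has $c_1(C_x)\le\Gamma c'(C_x)$, and $c'\le c_1$. The distortion in $G_1$ is therefore at most $\Gamma\alpha'$. Stack this hierarchy on the one from Lemma~\ref{lem:tree}. The total distortion is at most $(1+B)(1+\Gamma\alpha')$, and $\Gamma=O(\log^2K)$.
\end{proof}

\section{Two Applications}\label{sec:app}
Rounding controls the boundary of a set, but it may change the weight of the set completely. By Lemma~\ref{lem:basic}(a), a large change can only come from clusters with a small ratio $\phi$. In both applications we keep enough of these clusters apart.

\subsection{Coarsening for the Balanced Minimum Cut Problem}
\begin{theorem}\label{thm:bal}
Fix $0<\varepsilon\le1/4$. Let $K\ge4$ and $n\ge(K/\varepsilon)^b$. In time $O_\varepsilon(|E|+nK^b)$ one can sample a coarsening $\pi$ with $\E|\pi|\le n/K$ such that every $S\subseteq V$ has a corresponding union of supernodes $S'$ with
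\[
|\mvol(S')-\mvol(S)|\le4\varepsilon\,\mvol(V),\qquad \E c(S')\le O_\varepsilon(\log K)\,c(S).
\]
The same holds in expected time $O_\varepsilon(|E|)$ with the factor $2^{O_\varepsilon((\log\log K)^2)}$.
\end{theorem}
\begin{proof}
Scale so that $\mvol(V)=1$. Apply Proposition~\ref{prop:local} or \ref{prop:linear} with parameter $8K/\varepsilon$, obtaining $N$ trees of height at most $h=(K/\varepsilon)^{O(1)}$. Promote all non-root nodes of weight more than $\varepsilon$. There are at most $h/\varepsilon$ of them. In each tree, pack the clusters of the root's children into \emph{bundles} of weight at most $2\varepsilon$, all but one of which have weight at least $\varepsilon$.

Let $\sigma(v)$ be the least value of $\phi$ on a non-root cluster containing $v$, or $\infty$ if there is none. For $j\ge1$, let $\tau_j$ be the least finite number with $\mvol\{\sigma\le\tau_j\}\ge j\varepsilon$, if one exists. These thresholds are found by weighted selection in time $O_\varepsilon(n)$. Split each bundle according to which inequalities $\sigma(v)\le\tau_j$ hold. The pieces and the singleton trees form $\pi$. Then $|\pi|\le(N+(h+1)/\varepsilon)(1+1/\varepsilon)$, so $\E|\pi|\le n/K$.

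Fix $S$, and compute $R=R(S)$ and $\hat S$ in the promoted hierarchy. If $R=0$, take $S'=\hat S=S$. Otherwise put $\tau=R/\varepsilon$. Let $U=\{\sigma\le\tau_j\}$ for the largest $j$ with $\tau_j<\tau$, or $U=\emptyset$ if there is none. By the choice of thresholds, $\{\sigma<\tau\}\setminus U$ has weight at most $\varepsilon$. A vertex of $S\triangle\hat S$ with $\sigma\ge\tau$ lies in a separated cluster of ratio at least $\tau$. Such clusters have total weight at most $R/\tau=\varepsilon$. Hence
\[
\mvol\bigl((S\triangle\hat S)\setminus U\bigr)\le2\varepsilon.
\]

The part of $U$ in one bundle is a union of supernodes and has weight at most $2\varepsilon$. It is also a disjoint union of clusters of ratio below $\tau$. So the cuts of all these parts sum to at most $\tau$. Form $S'$ by adding to $\hat S\setminus U$ some of these parts, with total weight within $2\varepsilon$ of $\mvol(S\cap U)$. The weight of $S'$ is as required, and
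\[
c(S')\le c(\hat S)+\tau\le c(S)+(1+1/\varepsilon)R.
\]
Take expectations.
\end{proof}

\subsection{Coarsening for the Initial Clustering Problem}
\begin{theorem}\label{thm:main}
Let $K\ge4$ and $n\ge kK^b$. There is a local $K$-fold coarsening, of radius $K^{O(1)}$ and running time $O(|E|+nK^b)$, whose output satisfies $\E|\pi|\le n/K$ and
\[
\E\,\opt_j(G/\pi)\le O(\log K)\,\opt_j(G)\qquad\text{for all }2\le j\le k.
\]
Without the locality requirement, the same holds in expected time $O(|E|)$ with the factor $2^{O((\log\log K)^2)}$. All implied constants are absolute.
\end{theorem}

An optimal partition may have small parts that vanish under rounding. The proof replaces them, so that the number of parts is exactly preserved.

\begin{proof}
\emph{Construction.} Apply Proposition~\ref{prop:local} or \ref{prop:linear} with parameter $2K$, and let $h=K^{O(1)}$ bound the height. Select the $6kh$ non-root nodes with least $\phi(C_x)$, or all of them if there are fewer. Promote them and their non-root ancestors, and let $\pi$ be the resulting partition. This takes linear time and adds at most $6kh^2\le n/2K$ supernodes. In the local version the promoted clusters cover at most $kK^{O(1)}\le n/K$ vertices, as Definition~\ref{def:local} requires.

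If all non-root nodes were selected, then $G/\pi=G$ and we are done. Otherwise let $\tau>0$ be the largest selected ratio. Every remaining non-root cluster has ratio at least $\tau$. Some $6k$ selected nodes had the same depth, so their original clusters are disjoint unions of supernodes. Inside each one, choose a nonempty union of supernodes of least ratio. This gives disjoint sets $Q_1,\dots,Q_{6k}$ with $\phi(Q_l)\le\tau$.

Let $Q$ be one of these sets and $Y$ any union of supernodes. Cut functions are posimodular, meaning that $c(Y\setminus Q)+c(Q\setminus Y)\le c(Y)+c(Q)$. The choice of $Q$ gives $c(Q\setminus Y)\ge\phi(Q)\mvol(Q\setminus Y)$. Therefore
\begin{equation}\label{eq:remove}
c(Y\setminus Q)\le c(Y)+\tau\,\mvol(Y\cap Q).
\end{equation}

\emph{Rounding.} Let $S_1,\dots,S_j$ be an optimal partition of $G$. In the promoted hierarchy, put
\[
\psi_i=\frac{c(S_i)+R(S_i)}{\mvol(S_i)}.
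\]
The sets $\hat S_i$ are disjoint, and Lemma~\ref{lem:basic}(a) gives $\mvol(S_i\setminus\hat S_i)\le R(S_i)/\tau$. Call $i$ \emph{good} if $\psi_i\le\tau/2$. In that case $\mvol(\hat S_i)\ge\mvol(S_i)/2$ and $\phi(\hat S_i)\le2\psi_i$. If $g$ indices are not good, then
\[
g\tau\le2\sum_{i\text{ not good}}\psi_i.
\]

\emph{Replacing the lost parts.} Put $\xi_l=\sum_{i\text{ good}}\mvol(\hat S_i\cap Q_l)/\mvol(\hat S_i)$. Since $\sum_l\xi_l\le k$, at least $2k$ indices have $\xi_l\le1/4$. Choose $2g$ of the corresponding sets $Q_l$ and remove them from every good $\hat S_i$.

Suppose $\hat S_i$ loses a fraction $\eta_i$ of its weight. Then $\sum_i\eta_i\le g/2$. Discard the sets with $\eta_i>1/2$, of which there are at most $g$. By repeated use of \eqref{eq:remove}, each surviving set has ratio at most $2(2\psi_i+\tau\eta_i)$. The survivors and the chosen $Q_l$ are at least $(j-g)-g+2g=j$ disjoint nonempty unions of supernodes. Their ratios sum to at most
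\[
4\sum_{i\text{ good}}\psi_i+g\tau+2g\tau\le6\sum_i\psi_i.
\]

Keep $j$ of these sets, and replace the heaviest by the complement of the union of the others. Its cut is at most the sum of their cuts, so its ratio is at most the sum of their ratios. Thus $\opt_j(G/\pi)\le12\sum_i\psi_i$. For distortion $\alpha$, the expectation of the right side is at most $12(1+\alpha)\opt_j(G)$.
\end{proof}

This gives a guarantee for the weighted spectral method of \cite{xfl} when $k=2$ and the rounding is a sweep cut. For normalized cut, the degree of a supernode is at most its weight. Cheeger's inequality \cite{chung}, applied to the weighted Laplacian of $G/\pi$, then yields a partition of value at most $2\sqrt{2\,\opt_2(G/\pi)}$. Its expected normalized cut in $G$ is $O(\sqrt{\opt_2(G)\log K})$, although the eigenproblem is $K$ times smaller.

\subsubsection{Linear-Time Multilevel Algorithm}
Assume from now on in this section that all weights are integers bounded by $n^{O(1)}$. We use three known results, each of which holds with high probability.
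\begin{enumerate}
\item[(F1)] In expected time $O(|E|)+n\log^{O(1)}n$, one can find a graph with $n\log^{O(1)}n$ edges that approximates all cuts within a factor $2$ \cite{fhhp}.
\item[(F2)] In time $|E|\log^{O(1)}n$, one can approximate $\opt_2$ within $O(\log n)$. In the same time one can find a cut with a constant fraction of the weight on each side, whose value is $O(\log n)$ times that of the best cut with at least a quarter on each side. See \cite{osvv,peng}, and \cite{adk,hmr} for general vertex weights.
\item[(F3)] In time $|E|\log^{O(1)}n$, one can find an edge-weighted tree of height $O(\log n)$ with leaf set $V$ in which, for every $S$, the minimum cut between $S$ and the other leaves lies between $c(S)$ and $O(\log^2n\log\log n)\,c(S)$. This is due to \cite{hmr}, improving \cite{rst}.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Multilevel Partitioning in Linear Time}\label{alg}
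\begin{algorithmic}[1]
\REQUIRE $G$, $k$, and a nearly-linear-time partitioning algorithm $\mathcal A$
\ENSURE a partition of $V$
\STATE $K\gets\log^Cn$, for a large constant $C$ depending on $\mathcal A$
\STATE Compute $\pi$ by the linear-time version of Theorem~\ref{thm:main} (Theorem~\ref{thm:bal} for balanced cut)
\STATE Sparsify the edges of $G/\pi$ by (F1)
\STATE Run $\mathcal A$ on the result, with the vertex weights of $G/\pi$
\RETURN the induced partition of $V$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Suppose that $\mathcal A$ runs in time $|E|\log^{O(1)}n$ and with high probability approximates $\opt_k$ within a nondecreasing factor $\beta(n)$. For a suitable constant $C'$ and all $k\le n/\log^{C'}n$, Algorithm~\ref{alg} runs in expected time $O(|E|)$ and, with probability at least $2/3$, has ratio
\[
\beta(n)\cdot2^{O((\log\log\log n)^2)}.
\]
The same reduction holds for balanced cut, with any fixed additional slack in the balance. In particular, in expected linear time one obtains:
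\begin{enumerate}
\item[(a)] a $(\log n)^{1+o(1)}$-approximation for two-way weighted cut, including normalized cut and ratio cut;
\item[(b)] a cut with a constant fraction of the weight on each side, within $(\log n)^{1+o(1)}$ of the best cut with at least a third on each side;
\item[(c)] a $(\log n)^{2+o(1)}$-approximation for weighted cut with exactly $k$ parts.
\end{enumerate}
\end{corollary}
\begin{proof}
Refining $\pi$ does no harm, so we may split off singletons until $|\pi|\ge n/K$. The coarse weights are then polynomial in $|\pi|$. Lines 3 and 4 take expected time $O(|E|)+(n/K)\log^{O(1)}n$, which is $O(|E|)$ for large $C$. Projection preserves cuts and weights. Theorems~\ref{thm:bal} and \ref{thm:main} and Markov's inequality give the ratio. Parts (a) and (b) follow from (F2), with $\varepsilon=1/48$ for (b).

For (c) we need an algorithm $\mathcal A$, which we build on the tree of (F3). Give its internal nodes weight zero. For each part $S_i$ of an optimal partition, take the inclusion-minimal side of a minimum tree cut isolating $S_i$. These sides are disjoint by posimodularity, and each has a connected component of no larger ratio. Conversely, $k$ disjoint subtrees of positive weight give $k$ disjoint vertex sets of no larger ratios. These extend to a partition at a loss of $2$, as in the proof of Theorem~\ref{thm:main}. So it suffices to approximate the best $k$ disjoint subtrees within a constant factor.

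Make the tree binary using edges that may not be cut, so that its height is $H=O(\log^2n)$. Run a bottom-up dynamic program that decides which edges to cut and which finished components to select. A state records the weight of the unfinished component, its boundary so far, and the sum of the ratios already selected. For each state, keep the largest number of selected components.

After each step, round the weight down and the other two entries up to powers of $1+1/H$, leaving zeros unchanged. Each node has $\log^{O(1)}n$ states, and the total rounding error is $(1+1/H)^{O(H)}=O(1)$. Finish the component at the root, and return the cheapest solution with at least $k$ selected components.
\end{proof}

\section{Lower Bound for Local Coarsening}\label{sec:lower}
We plant a sparse bisection that cannot be seen in any small neighborhood.

\begin{theorem}\label{thm:lower}
Let $K$ be sufficiently large. For every local $K$-fold coarsening, whatever its radius, there are arbitrarily large connected unweighted $18$-regular graphs $G$ with equal vertex weights on which
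\[
\E\,\opt_2(G/\pi)\ge\Omega(\log K)\,\opt_2(G).
\]
The implied constant is absolute.
\end{theorem}
\begin{proof}
Let $r$ be the radius, and scale the vertex weights to $1$. By \cite{lps} there are arbitrarily large $18$-regular graphs $G_0$ with girth greater than $2r+1$ and second adjacency eigenvalue at most $2\sqrt{17}<9$. Let $G_0$ have $N$ vertices.

Take two copies of $G_0$, on vertex sets $V_0$ and $V_1$. Independently for each edge $xy$, with probability $\varepsilon=1/\ln K$, replace $x_0y_0,x_1y_1$ by $x_0y_1,x_1y_0$. This gives a graph $G$ with $n=2N$ vertices. Call $G$ \emph{typical} if it is connected and at most $18\varepsilon N$ edges of $G_0$ were switched. This has probability $1-o(1)$. Indeed, the number of switches concentrates around $9\varepsilon N$. Also, once the switches on a spanning tree are fixed, disconnection prescribes all the others. A typical $G$ has $\opt_2(G)\le72\varepsilon$, as the partition $V_0,V_1$ shows.

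\emph{All sparse cuts are near the planted one.} Let $G$ be typical. Suppose $0<|S|\le N$ and $|S\triangle V_i|\ge N/100$ for $i=0,1$. We claim that $\phi(S)\ge1/25$.

If $|S|\le N/4$, put $f(x)=|S\cap\{x_0,x_1\}|^{1/2}$. Twice the number of edges inside $S$ is at most the adjacency form of $G_0$ at $f$. This is at most $9|S|+18|S|^2/N\le13.5|S|$, so $\phi(S)\ge4.5$.

If $|S|>N/4$, then $S$ differs from each of $\emptyset,V_0,V_1,V$ in at least $N/100$ vertices. The edge expansion of $G_0$ is at least $4.5$, and switching removed at most $36\varepsilon N$ edges from the two copies. So $c(S)\ge4.5N/100-36\varepsilon N\ge N/25$ for large $K$. The claim follows.

\emph{Local supernodes straddle the planted cut.} Let $P(v)$ be the supernode of $v$ under the local rule. The ball of radius $r$ around $v$ is a regular tree, and it projects isomorphically onto a ball of $G_0$. Hence the projection of $P(v)$ is independent of the switches, and the law of $|P(v)|$ is the same for all $v$. Since $\sum_v1/|P(v)|=|\pi_0|$, we have $\E[1/|P(v)|]\le1/K$. So $|P(v)|\ge K/2$ with probability at least $1/2$.

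Put $t=\lfloor\log_{18}(K/4)\rfloor$, which is at least $(\ln K)/4$ for large $K$. At most $K/4$ vertices are at distance less than $t$ from $v$. A vertex of the ball at distance $t'\ge t$ lies in the other copy with probability
\[
\frac{1-(1-2\varepsilon)^{t'}}2\ge\frac{1-\exp(-1/2)}2>\frac16.
\]
Thus the expected fraction of $P(v)$ in the other copy is at least $1/24$. The sum of these fractions over all $v$ is at most $2Y$, where
\[
Y=\sum_{P\in\pi_0}\min\{|P\cap V_0|,|P\cap V_1|\}\le N.
\]
Therefore $\E Y\ge N/24$ and $\Pr[Y\ge N/48]\ge1/48$. For large $N$ we can fix a typical $G$ on which $Y\ge N/48$ with probability at least $1/50$.

On this event, every union of supernodes of $\pi_0$ differs from both $V_0$ and $V_1$ in at least $N/48$ vertices. After $2N/K$ vertices are regrouped, every union of supernodes of $\pi$ still differs from both in at least $N/100$. By the claim, $\opt_2(G/\pi)\ge1/25$. So $\E\,\opt_2(G/\pi)\ge1/1250$, while $\opt_2(G)\le72/\ln K$.
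\end{proof}

\section{Conclusion}\label{sec:conc}
Shrinking a doubly-weighted graph locally by a factor $K$ costs $\Theta(\log K)$ in the weighted cut in the worst case, whatever the size of the graph. Combined with the equivalence of \cite{xfl}, this turns a guarantee for the initial clustering phase into a guarantee on the original graph, and any refinement that does not worsen the objective keeps it. The multilevel construction also removes the logarithmic factors from the running time of nearly-linear-time partitioners, without changing the exponent of $\log n$ in their ratios.

We have not shown that the loss of the linear-time construction is optimal, and it remains open whether $O(\log K)$ is attainable in that time. Our constants are large, and we make no claim about practical performance.

\end{document}
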